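# Bounding the Estimation Error of the Shapley Value by the Dimension of the Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value of a game given by an oracle is usually estimated by sampling, and the standard bounds require about $1/\epsilon^2$ samples for error $\epsilon$. Maleki et al. derived such bounds from the variance or the range of the marginal contributions, and left stratified sampling for weighted voting games as future work. We ask what can be achieved when the known quantity is instead the *dimension* $d$ of the game, that is, the number of hidden weighted votes or additive scores that determine it. We give a stratified algorithm that estimates the Shapley value of every player to within $\epsilon$ with $\tilde O(\sqrt d/\epsilon)$ queries. The number of players enters only through logarithms, and for a single player it does not enter at all. For simple games of dimension $d$, we show that the query complexity is $\tilde\Theta(\min\{\sqrt d/\epsilon,\,1/\epsilon^2\})$. The upper bound also covers real-valued games, including those computed by monotone neural networks of constant depth. Finally, we show that the Banzhaf value requires $\tilde\Omega(1/\epsilon^2)$ queries already when $d=1$.

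## 1 Introduction

The Shapley value [27] is the standard way to divide the worth of a coalition among its members. It is used to measure voting power, to share costs and to attribute the output of a model to its inputs. Its exact computation takes exponential time in general, so it is commonly estimated from a limited number of evaluations of the game.

Maleki et al. [19] pointed out that a bound on the estimation error must rest on some prior information about the game. They considered three kinds: the variance of the marginal contributions, their range, and linear bounds on the coalition values, which they exploited by stratifying on coalition size. In each case the error after $m$ samples is of order $1/\sqrt m$. They ended by proposing to extend stratified sampling to weighted voting games.

That proposal suggests a fourth kind of information. Every monotone simple game is an intersection of weighted voting games, and the least number needed is called its *dimension* [29]. Voting rules are typically built from few weighted votes, however many voters there are. The Lisbon rule of the EU Council, for instance, combines three [15]. Suppose that we know the dimension, but none of the weights or quotas. How small an estimation error can then be guaranteed?

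The obvious approach is to learn the game first. However, a game of dimension $d$ with $n$ players has $dn$ unknown weights, so this approach offers nothing when $n$ exceeds the number of queries. We show that the Monte Carlo rate can nevertheless be beaten for every $n$. As in [19], we measure the additive error of each player. Our contributions are as follows.

- We estimate the Shapley values of all players to within $\epsilon$ using $\sqrt d\,\epsilon^{-1}\,\mathrm{polylog}(nd/\epsilon)$ queries (Theorem 1). The result holds for a broad class of monotone, real-valued functions of $d$ hidden additive scores. For weighted voting games the algorithm runs in polynomial time.
- For a single player, we remove the dependence on $n$ entirely (Theorem 2).
- We prove a matching lower bound. Up to logarithmic factors, simple games of dimension $d$ require exactly $\min\{\sqrt d/\epsilon,\,1/\epsilon^2\}$ queries (Theorem 3).
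- We show that $\tilde\Omega(1/\epsilon^2)$ queries are needed, even for a single weighted vote, if the Shapley value is replaced by the Banzhaf value or if negative weights are allowed (Theorem 4).

To our knowledge, the best previous guarantees free of a polynomial dependence on $n$ are of order $1/\epsilon^2$, even for one player in a weighted voting game.

The main idea is to learn *when* a growing coalition wins, rather than *which* coalitions win. If players arrive at random times, a model fitted to $m$ arrival orders predicts the winning time with mean squared error $\tilde O(d/m)$. It does so even though it may misidentify almost every pivotal player. Sampling the residual $m$ more times then leaves an error of $\tilde O(\sqrt d/m)$.

Section 2 introduces the notation, and Section 3 reviews related work and the inequalities we use. Section 4 bounds the error of the fitted model. Section 5 presents the stratified algorithm, Section 6 proves the lower bounds, and Section 7 concludes.

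## 2 Preliminaries

A game consists of a set $N$ of $n\ge2$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. A *query* returns $v(C)$ for a coalition $C$ of our choice, and queries may be adaptive. Except in Section 6.2, games are monotone. We write $r=v(N)>0$, so that all marginal contributions lie in $[0,r]$. A game is *simple* if its values are 0 and 1. We use $K$ for absolute constants, whose value may change from line to line.

Give the players independent arrival times $U_j$, uniform on $[0,1]$, and let $C_t=\{j:U_j\le t\}$. By Owen's formula [25], the Shapley value of player $i$ is

$$\phi_i(v)=\int_0^1\partial_iv(t)\,dt,\qquad \partial_iv(t)=\mathbb E\big[v(C_t\cup\{i\})-v(C_t\setminus\{i\})\big].\tag{1}$$

The Banzhaf value is $\partial_iv(1/2)$. Conditioning on whether $i\in C_t$ shows that, for any set function $u$ and $0<t<1$,

$$\partial_iu(t)=\mathbb E\Big[u(C_t)\,\frac{\mathbf 1[i\in C_t]-t}{t(1-t)}\Big].\tag{2}$$

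A *score* is a function $x(C)=b+\sum_{j\in C}w_j$, with an offset $b\in\mathbb R$ and weights $w_j\ge0$. A weighted voting game has the form $v(C)=\mathbf 1[x(C)\ge0]$. More generally, we consider monotone functions of several scores, in the spirit of vector measure games [1].

**Definition 1.** A *$(d,\ell,L)$-model* is a family of nondecreasing functions $F_a:\mathbb R^d\to\mathbb R$, indexed by $a$ in a subset of $\mathbb R^d$, with the following property. For each real $\theta$, the sign of $F_a(y)-\theta$ can be determined in $\ell$ rounds. Each round inspects the signs of at most $L$ polynomials in $(a,y)$ of degree at most $L$, chosen according to $\theta$ and the signs seen earlier. The model *describes* $v$ if
$$v(C)=F_a\big(x^1(C),\dots,x^d(C)\big)$$
for some $a$ and some scores $x^1,\dots,x^d$.

The algorithm knows the model, but neither $a$ nor the scores. The parameter $L$ will enter our bounds only through its logarithm. Some examples follow.

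- Simple games of dimension at most $d$ are described by the $(d,1,d)$-model $F(y)=\min_k\mathbf 1[y_k\ge0]$. Any other fixed monotone rule for combining $d$ weighted votes has the same parameters.
- Bankruptcy games $\max\{0,x(C)\}$, budget-additive games $\min\{x(C),a\}$ and glove markets $\min\{x^1(C),x^2(C)\}$ have constant parameters.
- Consider a network of threshold or ReLU units with nonnegative weights and constant depth, applied to the indicator vector of $C$. It has $\ell=O(1)$ and $L=O(d)$, where $d$ bounds the number of first-layer units and the number of parameters above the first layer. The input weights are not counted. Two-tier voting systems are a special case.

The dual game $v^*(C)=r-v(N\setminus C)$ satisfies $\partial_iv^*(t)=\partial_iv(1-t)$. Hence

$$\phi_i(v)=\psi_i(v)+\psi_i(v^*),\qquad\text{where}\quad \psi_i(v)=\int_0^{1/2}\partial_iv(t)\,dt.\tag{3}$$

The dual is described by the functions $r-F_a(-y)$, which again form a $(d,\ell,L)$-model, and one query to $v$ answers a query to $v^*$. It therefore suffices to estimate $\psi_i$. After querying $v(N)$ and rescaling, we assume in all proofs that $r=1$.

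A *sample* is a pair $\omega=(\theta,U)$, where $\theta$ is uniform on $[0,1)$ and independent of the arrival times. Its *chain* consists of the $n+1$ coalitions $C_t$. We write $u^\theta(C)=\mathbf 1[u(C)>\theta]$, so that $u=\mathbb E_\theta[u^\theta]$ whenever $u$ takes values in $[0,1]$. Since $v$ is monotone, a binary search with $O(\log n)$ queries determines $v^\theta$ on the whole chain. We call this *tracing* the sample. The chains $C_t\cup\{i\}$ and $C_t\setminus\{i\}$ can be traced in the same way.

## 3 Related Work

### 3.1 Approximating the Shapley value

Sampling estimators go back to Mann and Shapley [20] and, for general games, to Castro et al. [7]. Bachrach et al. [2] showed that $O(\epsilon^{-2}\log(1/\delta))$ samples suffice for one player in a simple game. For weighted voting games with *known* weights, Ushioda et al. [30] obtained the same bound for all players together, with savings for the lighter players. Later work improves the allocation among strata [8], reuses each evaluation for all players [14, 17, 31], or uses regression [18, 22, 33]. These methods reduce the variance or the cost per player, but their worst-case guarantees retain the factor $\epsilon^{-2}$.

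The closest method to ours is that of Witter et al. [33]. They fit a surrogate $g$ and estimate $\phi(v-g)$ by a discrete form of (2). Their guarantee is stated in terms of the residual of the fit. We use the same decomposition, which is a classical control variate. What we add is a bound on the residual along a chain that is essentially independent of $n$, and an allocation rule that turns it into a guarantee for every player.

Several ingredients of our proofs come from elsewhere. Replacing a linear form by a random sparse one inside a generalisation bound is the margin argument of Schapire et al. [26]. That it can lead to a squared error of order $1/m$ is familiar from Srebro et al. [28]. Our rounding rule is the threshold sampling of Duffield et al. [11]. The behaviour of weighted sums along a random order is studied in [4, 10, 24], for purposes other than query complexity.

### 3.2 Why stratifying the marginal contributions is not enough

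The estimator of [19] averages $m_k$ independent marginal contributions to coalitions of size $k$, for each $k$. No fixed allocation makes it beat the Monte Carlo rate on weighted voting games.

To see this, take the three-player majority game and add $n-3$ null players. In stratum $k$, the marginal contribution of a non-null player is a Bernoulli variable with mean $p_k=2k(n-1-k)/((n-1)(n-2))$. If $\sum_km_k=m$, the Cauchy–Schwarz inequality shows that the variance of the estimator is

$$\frac1{n^2}\sum_k\frac{p_k(1-p_k)}{m_k}\ \ge\ \frac1m\Big(\frac1n\sum_k\sqrt{p_k(1-p_k)}\Big)^2,$$

which is $\Omega(1/m)$ for large $n$. We will therefore stratify a residual instead.

### 3.3 Concentration and counting inequalities

Let $X$ be a sum of independent $[0,1]$-valued variables with mean $\mu$. For $0<\gamma\le1$ and $\Lambda>0$, the Chernoff bound $\mathbb E e^{\pm\gamma(X-\mu)}\le e^{\gamma^2\mu}$ gives

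$$\Pr\big(|X-\mu|>\gamma\mu+\Lambda/\gamma\big)\le2e^{-\Lambda}.\tag{4}$$

With $\gamma=1/2$, it follows that outside an event of probability $2e^{-\Lambda}$,

$$\mu/2-2\Lambda\le X\le3\mu/2+2\Lambda.\tag{5}$$

We also use three standard results.

*Bernstein's inequality.* Consider a sum of independent centred variables, each bounded by $R$ in absolute value, with total variance $\sigma^2$. Its absolute value exceeds $\sigma\sqrt{2\Lambda}+R\Lambda$ with probability at most $2e^{-\Lambda}$.

*The Vapnik–Chervonenkis bound* [6]. Suppose that a family of events cuts out at most $\Pi$ subsets of any $2m$ points, and let $\rho\ge8/m$. The probability that some event of probability greater than $\rho$ contains none of $m$ independent samples is at most $2\Pi\,2^{-\rho m/2}$.

*Warren's bound* [32], in the form of [13]. Any $M$ polynomials of degree at most $L$ in $P$ real variables take at most $(8eLM)^P$ sign vectors in $\{-,0,+\}^M$.

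## 4 Fitting a Surrogate by Simple Random Sampling

Fix a power of two $m\ge4$ and a confidence parameter $0<\delta\le1/2$, and put

$$\Lambda=10\ln(mndL/\delta).$$

Our strata are the intervals $I_\tau=[\tau,2\tau)$ for $\tau\in\mathcal T=\{1/4,1/8,\dots,1/m\}$. They partition $[1/m,1/2)$. Since $|C_t|$ has mean $tn$, they play the role of dyadic ranges of coalition sizes.

We draw $m$ independent *training samples* and trace them. The *surrogate* $g$ is any game described by the model that agrees with $v$ on $N$ and on all the queried coalitions, chosen by a fixed rule from these data. Such a game exists, because $v$ is one. By monotonicity, $g^\theta=v^\theta$ on the entire chain of every training sample.

For a fresh sample, define the residual and its size on a stratum by

$$f=v^\theta-g^\theta,\qquad \Delta_\tau=\int_{I_\tau}|f(C_t)|\,dt.$$

Thus $\Delta_\tau\in[0,\tau]$ is the length of time within $I_\tau$ during which exactly one of the two games has passed the level $\theta$. The aim of this section is to bound $\mathbb E[\Delta_\tau^2]$.

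### 4.1 Bracketing a score by sparse scores

We first show that any score lies between two sparse scores, the lower of which catches up with the upper after a short delay.

**Lemma 1.** *Let $\tau\in\mathcal T$, let $\eta$ be a power of two with $1/m\le\eta\le\tau$, and put $S=2^{17}\Lambda\tau/\eta^2$. For every score $x$ there is a random pair of scores $(x^-,x^+)$, taking finitely many values, with the following properties.*

*(a) Except with probability $2e^{-\Lambda}$, each has at most $S$ nonzero weights.*

*(b) For each fixed $C$, except with probability $2e^{-\Lambda}$, we have $x^-(C)\le x(C)\le x^+(C)$.*

*(c) Except with probability $2(n+m+2)e^{-\Lambda}$ over the pair and an independent sample, $x^+(C_t)\le x^-(C_{t+\eta})$ for all $t\in I_\tau$.*

*Proof.* Put $\gamma=\eta/(256\tau)$ and $s=\Lambda/(\gamma^2\tau)=S/2$. If $x$ has at most $s$ nonzero weights, take $x^-=x^+=x$.

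Otherwise, note that the statement is unchanged when $x$ is multiplied by a positive number. By continuity we can choose this number so that

$$\sum_jp_j=s,\qquad\text{where } p_j=\min\{w_j,1\}.$$

Let $\xi_j$ be independent Bernoulli variables with means $p_j$. Write $p(C)$ and $\xi(C)$ for the sums over $C$, and define

$$x^\pm(C)=x(C)-p(C)+\frac{\xi(C)\pm\Lambda/\gamma}{1\mp\gamma}.$$

These are scores. A player with $\xi_j=0$ has $p_j=w_j$, and so has weight zero in both. By (5), $\xi(N)\le3s/2+2\Lambda\le S$ except with probability $2e^{-\Lambda}$. This proves (a).

By (4), a fixed coalition $C$ satisfies

$$|\xi(C)-p(C)|\le\gamma p(C)+\Lambda/\gamma\tag{6}$$

except with probability $2e^{-\Lambda}$. Rearranging (6), and using $\gamma\le1/2$, gives

$$0\le x^+(C)-x(C)\le4\Big(\gamma p(C)+\frac\Lambda\gamma\Big),\qquad 0\le x(C)-x^-(C)\le2\Big(\gamma p(C)+\frac\Lambda\gamma\Big).\tag{7}$$

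This proves (b).

For (c), divide $(\tau,3\tau]$ into $4\tau/\eta\le m$ cells of length $\eta/2$. Except with probability $2(n+m+2)e^{-\Lambda}$, the following three statements hold.

1. Inequality (6) holds on the whole chain. This follows by conditioning on $U$ and taking a union bound.
2. $p(C_{3\tau})\le5\Lambda/\gamma^2$. This follows from (5), since the mean is $3\tau s=3\Lambda/\gamma^2$.
3. In each cell, the arriving players have total $p$-weight at least $36\Lambda/\gamma$. This follows from (5), since the mean is $s\eta/2=128\Lambda/\gamma$.

Let $t\in I_\tau$. The first two statements and (7) give

$$x^+(C_t)\le x(C_t)+24\Lambda/\gamma,\qquad x^-(C_{t+\eta})\ge x(C_{t+\eta})-12\Lambda/\gamma.$$

The interval $(t,t+\eta]$ contains a whole cell, and $w_j\ge p_j$. The third statement therefore gives $x(C_{t+\eta})-x(C_t)\ge36\Lambda/\gamma$. Together these inequalities prove (c). ∎

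### 4.2 Bounding the error of the surrogate

**Proposition 1.** *There is an absolute constant $K_0\ge1$ with the following property. Put $V=K_0d\ell\Lambda^3/m$. Except with probability $2m^2e^{-\Lambda}$ over the training samples, the surrogate satisfies*

$$\mathbb E[\Delta_\tau^2]\le\tau V\qquad\text{for all }\tau\in\mathcal T.$$

*Proof.* Fix $\tau$, $\eta$ and $S$ as in Lemma 1. Call a set function $h=F_a(x^1,\dots,x^d)$ *sparse* if each of its scores has at most $S$ nonzero weights. Say that a pair $(h^-,h^+)$ *brackets* $u$ on a sample if $(h^-)^\theta\le u^\theta\le(h^+)^\theta$ on the chain of that sample.

*Step 1: sparse pairs generalise.* Fix $2m$ samples. They give at most $2m(n+1)$ pairs $(\theta,C)$ with $C$ on the corresponding chain. We count the possible vectors of bits $h^\theta(C)$ as $h$ ranges over the sparse functions, proceeding round by round as in [3].

There are at most $(n+1)^{dS}$ ways to choose the supports of the scores. Given these, $h$ has $P\le d(S+2)$ real parameters, and the scores are linear in them. Given the outcomes of the earlier rounds, a round of Definition 1 inspects at most $2m(n+1)L$ fixed polynomials of degree at most $L$ in these parameters. By Warren's bound, the number of bit vectors is at most

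$$(n+1)^{dS}\,\big(16e\,m(n+1)L^2\big)^{P\ell}\le e^{Kd\ell S\Lambda}.$$

To each sparse pair, associate the event that it fails to bracket $v$. These events cut out at most $e^{2Kd\ell S\Lambda}$ subsets of the $2m$ samples. By the Vapnik–Chervonenkis bound, the following holds except with probability $2e^{-\Lambda}$:

> Every sparse pair that brackets $v$ on all training samples fails to bracket $v$ on a fresh sample with probability at most $Kd\ell S\Lambda/m$.

We need this statement only for the pairs constructed in Step 2. For a fixed $v$, finitely many surrogates and pairs can arise, so there is no issue of measurability. There are fewer than $m^2$ choices of $(\tau,\eta)$. From now on, fix training samples for which the statement holds for all of them.

*Step 2: a tail bound.* Apply Lemma 1 to each of the $d$ scores of $g$. Let $g^-$ and $g^+$ be obtained by substituting the lower and the upper scores into the function $F_a$ of $g$.

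By parts (a) and (b) and the monotonicity of $F_a$, except with probability $Kdmn\,e^{-\Lambda}$ the pair $(g^-,g^+)$ is sparse and brackets $g$ on all training samples. It then also brackets $v$ on those samples, because $g^\theta=v^\theta$ on their chains. Thus Step 1 applies to it.

Now draw a fresh sample. Except with probability $Kd\ell S\Lambda/m+Kdmn\,e^{-\Lambda}$ over the pair and the sample, two things happen:

- the pair brackets both $v$ and $g$ on the fresh sample;
- $g^+(C_t)\le g^-(C_{t+\eta})$ for all $t\in I_\tau$, by part (c).

When both happen,

$$\Delta_\tau\le\int_{I_\tau}\big[(g^+)^\theta(C_t)-(g^-)^\theta(C_t)\big]dt\le\int_{I_\tau}\big[(g^-)^\theta(C_{t+\eta})-(g^-)^\theta(C_t)\big]dt\le\eta.$$

The last inequality holds because $t\mapsto(g^-)^\theta(C_t)$ is nondecreasing with values in $\{0,1\}$. Since $\Delta_\tau$ does not depend on the random pair, and $dmn\,e^{-\Lambda}\le1/m$, we conclude that

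$$\Pr(\Delta_\tau>\eta)\le\frac{Kd\ell\Lambda^2\tau}{\eta^2m}.$$

*Step 3: summing over scales.* There are at most $\log_2m\le\Lambda$ values of $\eta$. Hence

$$\mathbb E[\Delta_\tau^2]\le\frac1{m^2}+\sum_\eta(2\eta)^2\Pr(\Delta_\tau>\eta)\le\frac1{m^2}+\frac{Kd\ell\Lambda^3\tau}m.$$

As $\tau\ge1/m$, the proposition follows. ∎

## 5 Stratified Sampling for the Residual

The Shapley value of the surrogate can be computed without queries, so it remains to estimate the contribution of $v-g$ on each stratum. There are two natural estimators:

$$X_{i,\tau}=\int_{I_\tau}\big[f(C_t\cup\{i\})-f(C_t\setminus\{i\})\big]dt,\qquad Y_{i,\tau}=\int_{I_\tau}f(C_t)\,\frac{\mathbf 1[i\in C_t]-t}{t(1-t)}\,dt.$$

By (1) and (2), both have mean $\int_{I_\tau}\partial_i(v-g)(t)\,dt$. The first requires two traces for each player. The second requires one trace for all players, but it is noisy for a player whose early arrival goes together with a large residual. We measure this effect by

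$$\alpha_{i,\tau}=\mathbb E\big[(\Delta_\tau/\tau)^2\,\mathbf 1[U_i\le2\tau]\big].$$

We will show that few players can have a large $\alpha_{i,\tau}$. Algorithm 1 finds these players and gives them samples of their own, in inverse proportion to their rank.

---

**Algorithm 1: Stratified Residual Sampling**

*Input:* an oracle for $v$, a model that describes $v$, and $m$.
*Output:* estimates of $\psi_1(v),\dots,\psi_n(v)$.

1. **Fit.** Trace $m$ training samples and choose the surrogate $g$.
2. **Rank.** Trace $m$ fresh samples, and let $\hat\alpha_{i,\tau}$ be the empirical mean corresponding to $\alpha_{i,\tau}$. For each $\tau\in\mathcal T$, rank the players in decreasing order of $\hat\alpha_{i,\tau}$.
3. **Allocate.** For each $\tau\in\mathcal T$, using fresh samples:
   - for each player $i$ of rank $k\le1/\tau$, let $E_{i,\tau}$ be the average of $X_{i,\tau}$ over $\lceil m/k\rceil$ samples;
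   - for all other players, let $E_{i,\tau}$ be the average of $Y_{i,\tau}$ over one common set of $m$ samples.
4. **Return** $\hat\psi_i=\psi_i(g)+\sum_{\tau\in\mathcal T}E_{i,\tau}$ for every $i$.

---

### 5.1 Bounding the estimation error for all players

**Lemma 2.** *Suppose that $g$ satisfies the conclusion of Proposition 1. Except with probability $2nme^{-\Lambda}$ over step 2, the following holds for all $\tau\in\mathcal T$ and all integers $1\le k\le1/\tau$. Every player $i$ of rank at least $k$ satisfies*

$$\alpha_{i,\tau}\le\frac{20\Lambda V}{k\tau}.$$

*Proof.* Fix $\tau$ and omit it from the subscripts. Put $Z=(\Delta/\tau)^2$, so that $0\le Z\le1$ and $\mathbb E Z\le V/\tau$.

Let $A$ be any fixed set of $k\le1/\tau$ players. The count $|A\cap C_{2\tau}|$ has mean at most 2. By (5), it exceeds $3\Lambda$ with probability at most $2e^{-\Lambda}$. Using $V\ge1/m$, we obtain

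$$\sum_{i\in A}\alpha_i=\mathbb E\big[Z\,|A\cap C_{2\tau}|\big]\le\frac{3\Lambda V}\tau+2ke^{-\Lambda}\le\frac{4\Lambda V}\tau.\tag{8}$$

By (5) again, except with the stated probability, all players in all strata satisfy

$$\alpha_i/2-2\Lambda/m\le\hat\alpha_i\le3\alpha_i/2+2\Lambda/m.$$

Inequality (8) holds for every set of size $k$, and in particular for the $k$ highest-ranked players. If $i$ has rank at least $k$, then $\hat\alpha_i$ is at most the average of their estimates. Thus $\hat\alpha_i\le6\Lambda V/(k\tau)+2\Lambda/m$, and so

$$\alpha_i\le\frac{12\Lambda V}{k\tau}+\frac{8\Lambda}m\le\frac{20\Lambda V}{k\tau}.\qquad∎$$

We run Algorithm 1 on $v$ and on $v^*$, and let $\hat\phi_i$ be the sum of the two outputs, as in (3).

**Theorem 1.** *Let $v$ be described by a $(d,\ell,L)$-model. The estimates $\hat\phi_i$ use $O(m\log^2m\,\log n)$ queries, and with probability at least $1-\delta$,*

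$$\max_{i\in N}|\hat\phi_i-\phi_i(v)|\le\frac{K\,r\sqrt{d\ell}\;\Lambda^3}{m}.$$

*In particular, for $0<\epsilon\le r/2$, all Shapley values can be estimated to within $\epsilon$, with probability at least $1-\delta$, using*

$$O\Big(\frac{r\sqrt{d\ell}}{\epsilon}\,\log^6\frac{nd\ell Lr}{\epsilon\delta}\Big)\ \text{ queries.}$$

*Proof.* Each stratum requires at most $m+2\sum_{k\le m}\lceil m/k\rceil=O(m\log m)$ traces, and there are fewer than $\log_2m$ strata. This gives the query count.

Condition on steps 1 and 2, and assume the conclusions of Proposition 1 and Lemma 2. Fix a player $i$ and a stratum $\tau$.

Suppose first that the rank of $i$ exceeds $1/\tau$. Lemma 2 with $k=1/\tau$ gives $\alpha_{i,\tau}\le20\Lambda V$. On $I_\tau$, the multiplier of $f(C_t)$ in $Y_{i,\tau}$ has absolute value at most $\mathbf 1[U_i\le2\tau]/\tau+2$. Therefore

$$|Y_{i,\tau}|\le3/2,\qquad \mathbb E[Y_{i,\tau}^2]\le2\alpha_{i,\tau}+8\tau V\le42\Lambda V.$$

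Suppose next that $i$ has rank $k\le1/\tau$. Let $\Delta^{\rm in}$ and $\Delta^{\rm out}$ be the integrals over $I_\tau$ of $|f(C_t\cup\{i\})|$ and $|f(C_t\setminus\{i\})|$. Both are independent of $U_i$.

We have $\Delta_\tau=\Delta^{\rm in}$ on the event $U_i\le\tau$, which has probability $\tau$. We have $\Delta_\tau=\Delta^{\rm out}$ on the event $U_i>2\tau$, which has probability at least $1/2$. It follows that

$$\mathbb E[(\Delta^{\rm in})^2]\le\tau\alpha_{i,\tau},\qquad\mathbb E[(\Delta^{\rm out})^2]\le2\tau V.$$

Since $|X_{i,\tau}|\le\Delta^{\rm in}+\Delta^{\rm out}$ and $\tau\le1/k$, Lemma 2 gives

$$|X_{i,\tau}|\le2/k,\qquad\mathbb E[X_{i,\tau}^2]\le2\tau\alpha_{i,\tau}+4\tau V\le44\Lambda V/k.$$

In both cases, $E_{i,\tau}$ is a sum of independent terms of absolute value at most $2/m$, with total variance at most $44\Lambda V/m$. There are at most $\Lambda$ strata, and they use independent samples. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,

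$$\Big|\sum_\tau E_{i,\tau}-\int_{1/m}^{1/2}\partial_i(v-g)(t)\,dt\Big|\le\sqrt{\frac{88\Lambda^3V}m}+\frac{4\Lambda}m\le\frac{K\sqrt{d\ell}\,\Lambda^3}m.$$

The omitted interval $[0,1/m)$ contributes at most $1/m$, because $\partial_iv$ and $\partial_ig$ both lie in $[0,1]$.

Over all players, the failure probability of one run is at most $(2m^2+2nm+2n)e^{-\Lambda}\le\delta/2$. Adding the two runs proves the error bound. The last statement follows by taking $m$ to be a power of two of order $(r/\epsilon)\sqrt{d\ell}\,\log^3(nd\ell Lr/(\epsilon\delta))$. ∎

We make two remarks on using the algorithm.

First, for simple games the dimension need not be known. We may take $g$ to be a consistent game of least dimension, and in the second run a consistent game whose dual has least dimension. That dimension is at most the dimension of $v$, so the bound holds with the true $d$.

Second, for weighted voting games the algorithm can be run in polynomial time. Step 1 is a linear program: find a score that is at least $0$ on the winning queries and at most $-1$ on the losing ones. In step 4 it suffices to know $\psi_i(g)$ to within $1/m$. By Hoeffding's inequality this takes $O(m^2\Lambda)$ evaluations of $g$ per player, and no queries. For general models we bound only the number of queries.

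### 5.2 Bounding the estimation error independently of the number of players

Estimating all values requires some dependence on $n$, since identifying a dictator already takes $\Omega(\log n)$ queries. For one player we can remove the dependence by merging the other players at random into a bounded number of blocs. Random partitions of the variables are a standard device in property testing [12]. Our analysis uses a crude form of grid matching [16].

Let $u:2^{N'}\to[0,1]$ be monotone, and put $T(U)=\int_0^1u(C_t)\,dt$. Shifting time shows that

$$|T(U)-T(U')|\le\|U-U'\|_\infty.$$

Let $\kappa\ge2$ be an integer, and let $\pi$ assign each player of $N'$ independently and uniformly to one of $\kappa^2$ blocs. Give the blocs independent uniform arrival times $W$. Define $\mu=\mathbb E\,T(U)$ and $\mu(\pi)=\mathbb E_W\,T(W\circ\pi)$.

**Lemma 3.** $\mathbb E_\pi\big[(\mu(\pi)-\mu)^2\big]\le K\kappa^{-1/3}$.

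*Proof.* Let $W'$ be an independent copy of $W$. The left-hand side equals

$$\mathbb E\big[(T(W\circ\pi)-\mu)(T(W'\circ\pi)-\mu)\big].\tag{9}$$

The two times of each bloc form a uniform point of the unit square. Sort these $\kappa^2$ points by their first coordinate into $\kappa$ groups of $\kappa$, and then sort each group by the second coordinate. This matches the points bijectively to the cells of the $\kappa\times\kappa$ grid. Let $\rho$ be the largest $\ell_\infty$ distance between one of the points and any point of its cell.

The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that the empirical distribution function of $M$ independent uniform variables deviates from the identity by more than $\lambda$ with probability at most $2e^{-2M\lambda^2}$. Apply it with $\lambda=\kappa^{-1/3}$ to the first coordinates, and to the second coordinates within each group. This gives

$$\mathbb E\rho\le\kappa^{-1/3}+\kappa^{-1}+2(\kappa+1)e^{-2\kappa^{1/3}}\le K\kappa^{-1/3}.$$

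For each player $j$, independently draw $(U_j,U'_j)$ uniformly from the cell matched to the bloc $\pi(j)$. Given $W$ and $W'$, these cells are independent and uniform. Hence the points $(U_j,U_j')$ are independent and uniform on the square, and $\mathbb E[(T(U)-\mu)(T(U')-\mu)]=0$.

Both $\|U-W\circ\pi\|_\infty$ and $\|U'-W'\circ\pi\|_\infty$ are at most $\rho$, and each factor in (9) lies in $[-1,1]$. Therefore (9) is at most $2\mathbb E\rho$. ∎

**Theorem 2.** *Let $v$ be described by a $(d,\ell,L)$-model, and let $0<\epsilon\le r/2$. For any number of players, the Shapley value of a given player can be estimated to within $\epsilon$, with probability at least $1-\delta$, using*

$$O\Big(\frac{r\sqrt{d\ell}}{\epsilon}\,\log^6\frac{d\ell Lr}{\epsilon\delta}\Big)\ \text{ queries.}$$

*Proof.* Merge $N'=N\setminus\{i\}$ into blocs by a random $\pi$, and keep $i$ as a separate player. The merged game $v_\pi$ has $\kappa^2+1$ players. It is described by the same model, with the weights summed within blocs, and a query to it is a query to $v$.

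By (1), $\phi_i(v)$ is the difference between the values of $\mu$ for $u(C)=v(C\cup\{i\})$ and for $u(C)=v(C)$. Likewise, $\phi_i(v_\pi)$ is the difference between the two values of $\mu(\pi)$.

Take $\kappa=\lceil K(\epsilon^2\delta)^{-3}\rceil$ with $K$ large enough. By Lemma 3 and Markov's inequality, $|\phi_i(v_\pi)-\phi_i(v)|\le\epsilon/2$ with probability at least $1-\delta/2$. Now apply Theorem 1 to $v_\pi$, with $\epsilon/2$ and $\delta/2$. ∎

## 6 Lower Bounds

Throughout this section, an algorithm may be adaptive and randomised. It must achieve error at most $\epsilon$ for one specified player $i$, with probability at least $2/3$, on every game of the class. We assume that $\epsilon$ is smaller than a suitable absolute constant.

### 6.1 The dependence on the dimension

We embed approximate counting, whose query complexity is classical (see [23]), in the middle layer of a majority game.

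**Theorem 3.** *Let $d\ge1$ and $n\ge4\log_2(1/\epsilon)$. Estimating the Shapley value in simple games of dimension at most $d$ requires*

$$\Omega\Big(\min\Big\{\frac{\sqrt d}{\epsilon\log(1/\epsilon)},\ \frac1{\epsilon^2\log^2(1/\epsilon)}\Big\}\Big)\ \text{ queries.}$$

*Proof.* Let $H$ be a set of $k\ge3$ players other than $i$, with $k$ to be chosen later. Put $h=\lceil k/2\rceil$ and $M=\binom kh$. For a family $\mathcal X$ of $h$-element subsets of $H$, let $v_{\mathcal X}(C)=1$ exactly when

$$i\in C,\qquad|C\cap H|\ge h,\qquad C\cap H\notin\mathcal X.$$

The game $v_\emptyset$ is a weighted voting game. So is $v_{\{B\}}$ for any single set $B$. Give weight $2k$ to $i$, weight $1$ to the players of $B$, weight $1+1/(2k)$ to those of $H\setminus B$ and weight $0$ to all others, and use the quota $2k+h+1/(2k)$.

For nonempty $\mathcal X$ we have $v_{\mathcal X}=\min_{B\in\mathcal X}v_{\{B\}}$. Hence $v_{\mathcal X}$ has dimension at most $d$ whenever $|\mathcal X|\le d$. Averaging over coalition sizes gives

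$$\phi_i(v_{\mathcal X})=\frac{k-h+1-|\mathcal X|/M}{k+1}.$$

A query reveals at most whether one particular set belongs to $\mathcal X$.

Put $D=\min\{d,M\}$. We claim that $Q=\Omega(M)$ queries are needed whenever

$$\epsilon<\frac{\sqrt D}{200(k+1)M}.\tag{10}$$

If $D<10^4$, compare $\mathcal X=\emptyset$ with a uniformly random singleton. The two Shapley values differ by more than $2\epsilon$, while the answers to $Q$ queries differ with probability at most $Q/M$. Thus $Q\ge M/3$.

If $D\ge10^4$, include each set in $\mathcal X$ independently, with probability either $p_0=D/(4M)$ or $p_1=p_0+24\sqrt D/M$. In both cases $|\mathcal X|$ has mean and variance at most $D/2$. By Chebyshev's inequality, with probability at least $0.99$ it lies within $10\sqrt D$ of its mean, and it is then at most $d$. The two resulting ranges of $|\mathcal X|$ are $4\sqrt D$ apart. By (10), the algorithm therefore tells the two cases apart with success probability at least $0.65$ in each.

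On the other hand, each query adds at most

$$\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{3072}M$$

to the Kullback–Leibler divergence between the two distributions of answers. Pinsker's inequality gives $Q=\Omega(M)$, which proves the claim.

It remains to choose $k$. Put $\tilde\epsilon=1000\,\epsilon\log_2(1/\epsilon)$ and $M^*=\min\{\sqrt d/\tilde\epsilon,\,1/\tilde\epsilon^2\}$. Take the largest $k$ for which $M\le M^*$. Increasing $k$ by one at most doubles $M$, so $M>M^*/2$. Since $M\ge2^{\lfloor k/2\rfloor}$, we have $k+1\le4\log_2(1/\epsilon)\le n$. Finally,

$$\sqrt D/M=\min\{\sqrt d/M,\ 1/\sqrt M\}\ge\tilde\epsilon,$$

so (10) holds. ∎

Simple random sampling gives an upper bound of $O(1/\epsilon^2)$ for every $d$ [2, 19]. Combining it with Theorems 2 and 3 answers the question posed in the introduction.

**Corollary 1.** *For all $d\ge1$ and $n\ge4\log_2(1/\epsilon)$, the query complexity of estimating a player's Shapley value in simple games of dimension at most $d$ is $\min\{\sqrt d/\epsilon,\,1/\epsilon^2\}$, up to factors polylogarithmic in $1/\epsilon$.*

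### 6.2 The Banzhaf value and negative weights

Our upper bound relies on integrating over the arrival time and on the scores increasing along a chain. Both are needed, already for a single weighted vote. The proof follows the communication method of Blais et al. [5].

**Theorem 4.** *Let $n\ge5/\epsilon^2$. Each of the following tasks requires $\Omega\big(1/(\epsilon^2\log(1/\epsilon))\big)$ queries:*

*(i) estimating the Banzhaf value in weighted voting games;*

*(ii) estimating the Shapley value in weighted threshold games whose weights may be negative.*

*Proof.* Alice and Bob hold strings $x,y\in\{0,1\}^k$ that differ in a fraction $z$ of the positions. Chakrabarti and Regev [9] proved that distinguishing $z\ge1/2+1/\sqrt k$ from $z\le1/2-1/\sqrt k$ requires $\Omega(k)$ bits of randomised communication. Repeating each bit $G^2$ times gives the same bound for the gap $G/\sqrt k$, for any fixed integer $G$ and $k$ a multiple of $G^2$. Let $k$ be the largest such multiple not exceeding $1/\epsilon^2$.

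We use the Berry–Esseen theorem in the following form. A sum of independent centred variables, each bounded by 1 in absolute value, with total variance $\sigma^2$, has a distribution function within $K/\sigma$ of the corresponding normal one. We write $\Phi$ for the standard normal distribution function.

For (i), create two players for each position $j$, with weights $x_j+y_j$ and $2-x_j-y_j$. Give $i$ the weight $2\sqrt k$, and use the quota $k+\sqrt k$. The weight of a uniformly random coalition without $i$ has mean $k$ and variance $k(1-z/2)$. The Banzhaf value of $i$ is the probability that this weight lies in $[k-\sqrt k,\,k+\sqrt k)$. It therefore equals $\Psi(z)+O(1/\sqrt k)$, where

$$\Psi(z)=2\Phi\big((1-z/2)^{-1/2}\big)-1.$$

For (ii), give the two players of position $j$ the weights $\pm(x_j+y_j-1)$, and add $k$ further pairs with weights $\pm1$. Give $i$ the weight $2\sqrt k$, and use the quota $\sqrt k$. The weight of $C_t\setminus\{i\}$ has mean zero and variance $2t(1-t)(2-z)k$. The Berry–Esseen error at time $t$ is $O(1/\sqrt{kt(1-t)})$, which is integrable in $t$. By (1), the Shapley value of $i$ equals $\Psi(z)+O(1/\sqrt k)$, where now

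$$\Psi(z)=\int_0^1\Big[2\Phi\big((2t(1-t)(2-z))^{-1/2}\big)-1\Big]dt.$$

In both constructions any remaining players have weight zero, and $\Psi'$ is bounded below on $[0,1]$ by a positive absolute constant. For a large enough constant $G$, the values in the two promised cases are therefore separated by at least $3/\sqrt k>2\epsilon$. An estimate to within $\epsilon$ thus solves the communication problem.

Alice and Bob can simulate the estimator with shared randomness. For each query, Alice sends the part of the coalition's weight that depends on $x$. This is an integer of absolute value at most $k$. Bob replies with the value of the game. Hence $Q$ queries cost $O(Q\log k)$ bits, and $Q=\Omega(k/\log k)$. ∎

## 7 Conclusions and Future Work

We have bounded the error of sampling-based Shapley value approximation in terms of the dimension of the game. A surrogate fitted to random chains, followed by stratified sampling of the residual, achieves error $\tilde O(\sqrt d/m)$ for every player, however many players there are. For simple games this is optimal up to logarithmic factors, until $d$ is so large that simple random sampling is optimal. In weighted voting games with hidden weights, the Shapley value is quadratically cheaper to estimate than the Banzhaf value.

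Our constants and logarithmic factors have not been optimised, and a polylogarithmic gap remains between the upper and lower bounds. The main open problem is computational. We fit the surrogate in polynomial time for a single weighted vote, and we do not know whether $\tilde O(\sqrt d/\epsilon)$ queries can be achieved in polynomial time for general $d$.
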